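# Covariance estimation with missing values and correlated cell-wise outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a Gaussian covariance matrix when cells are deleted or replaced by outliers at independent random positions. As in the standard model of cell-wise contamination, the outlier vector is independent of the clean data and has an arbitrary joint law. Let $r$ bound the effective rank, let $\delta$ be the probability of a clean cell, and let $\eta$ be the ratio of outlying to clean cells. Under mild side conditions, we show that the minimax error in operator norm lies between constant multiples of $\rho$ and $\rho\sqrt{\log(e/\rho)}$, where

$$
\rho=\min\Big\{1,\ \frac1\delta\sqrt{\frac rn}+\eta+x\log\Big(e+\frac1{\delta x}\Big)\Big\},\qquad x=\frac{\eta^2r}{\log(e+n/r)}. \tag{1}
$$

The last term arises because correlated outliers can imitate a principal component. The optimal asymptotic bias is therefore dimension-free, but reaching it requires a sample size exponential in $r$. Methods based on pairs of columns never remove a bias of order $\min(1,\eta^2r)$.

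## 1 Introduction

Errors in a data table often affect single cells, and in a wide table almost every row contains some. Alqallaf, Van Aelst, Yohai and Zamar [2] formalized this with the *fully independent contamination model*. Each cell of a clean vector is replaced, independently of the other cells, by the corresponding cell of an outlier vector. The outlier vector is independent of the clean one and is otherwise arbitrary. In particular, the wrong values in a row may be correlated, as when failing sensors all respond to the same disturbance. Many covariance estimators have been designed for this model (see the survey [7]). To our knowledge, the best accuracy achievable in operator norm has not been determined.

The neighbouring problems are well understood. When a fraction $\eta$ of whole rows is contaminated, the optimal error for Gaussian data is $\sqrt{r/n}+\eta$ [5, 13]. With missing values alone, it is $\delta^{-1}\sqrt{r/n}$ [11, 1]. For cell-wise outliers, Loh and Tan [10] bound the entrywise error of rank-based estimators by $\sqrt{\log p/n}+\eta$, and the direct conversion to operator norm loses a factor $p$. Liu et al. [9] study mean estimation when the positions are adversarial.

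Lounici and Pacreau [12] combine missing values with cell-wise contamination and give the lower bound $\delta^{-1}\sqrt{r/n}\vee\eta$. Their upper bound requires i.i.d. sub-Gaussian outlying cells, and it depends on their variance and on the ambient dimension. They leave open the exact effect of cell-wise contamination. We address this question in their framework, with the unrestricted outlier law of [2].

**Contributions.** We prove that the minimax error is the quantity $\rho$ in (1), up to a factor $\sqrt{\log(e/\rho)}$. No lower bound on the eigenvalues is needed, and $p$ may be exponential in $n\delta$. There are three main consequences.

- As $n\to\infty$, the minimax error tends to a limit between $c\eta$ and $C\eta\sqrt{\log(e/\eta)}$, in every dimension. Thus the bias term of [12] is nearly attainable, even against correlated outliers.
- For small $\eta$, reaching this level requires $n\ge c\,re^{c\eta r}$. Asymptotic maximum bias therefore hides a curse of dimensionality.
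- For $\delta\ge1/2$ and $n\ge C(r+\log p)$, the largest $\eta$ compatible with a fixed small error has exact order $\min\{1,\sqrt{\log(n/r)/r}\}$.

Rates in $1/\log n$ also occur for data missing not at random [16], in a different model where the observed density is within constant factors of the clean one.

Our lower bound uses Gauss quadrature and a hidden direction, in the manner of [19, 6]. The upper bound borrows PAC-Bayesian smoothing from [4], applied to missing values in [1]. It also uses a Schur product argument as in [18] and a dyadic decomposition of test vectors as in [3]. Complex-analytic extrapolation has been used for population recovery [14]. The main new ingredient is an analysis of exponentially tilted cell-wise contaminated data, for real and complex tilts.

## 2 Missing values and correlated cell-wise contamination setting

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and let $\xi$ have an arbitrary law $Q$ on $\mathbb R^p$. We observe $n$ independent copies $Y^1,\dots,Y^n$ of the vector $Y$ with coordinates

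$$
Y_j=d_jX_j+(1-d_j)e_j\xi_j .
$$

Here $d_j\sim\mathrm{Ber}(\delta)$ and $e_j\sim\mathrm{Ber}(\varepsilon)$, and $X,\xi,d_1,e_1,\dots,d_p,e_p$ are independent. A missing cell is recorded as $0$. The case $\varepsilon=1$ is the model of [2], and product laws $Q$ give the model of [12].

Put $\eta=\varepsilon(1-\delta)/\delta$. For bounded functions $\phi_j$ with $\phi_j(0)=0$, independence of the positions gives

$$
\mathbb E\Big[\prod_j\big(1+\delta^{-1}\phi_j(Y_j)\big)\,\Big|\,X,\xi\Big]=\prod_j\big(1+\phi_j(X_j)+\eta\,\phi_j(\xi_j)\big). \tag{2}
$$

**Minimax error.** For an integer $2\le r\le p$, let $\mathcal C_r=\{\Sigma\succeq0:\|\Sigma\|\le1,\ \operatorname{tr}\Sigma\le r\}$. After scaling, this class contains every matrix of effective rank at most $r$. The parameters $r,\delta,\varepsilon$ are known. We call an accuracy $\theta$ *attainable* if some estimator satisfies

$$
\sup_{\Sigma\in\mathcal C_r}\sup_Q\ \mathbb P_{\Sigma,Q}\big(\|\widehat\Sigma-\Sigma\|>\theta\big)\le1/4 .
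$$

The minimax error $\mathcal R_n$ is the infimum of the attainable accuracies.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, and $\operatorname{off}(M)$ for $M$ with its diagonal set to zero. The vector $v_S$ equals $v$ on $S$ and zero elsewhere. The variable $g$ is standard normal, with density $\varphi$. The letters $c,C$ denote positive absolute constants.

## 3 Estimation of covariance matrices from pairs of cells

Two given cells are both contaminated with relative frequency $\eta^2$, so correlated outliers perturb each covariance at this order (compare [10, Section 2.1]). These perturbations can align into a matrix of norm $\eta^2r$.

**Proposition 1.** *There are two pairs $(\Sigma,Q)$, $(\Sigma',Q')$, with $\Sigma,\Sigma'\in\mathcal C_r$ and $\|\Sigma-\Sigma'\|\ge c\min(1,\eta^2r)$, under which $Y$ has the same bivariate margins. If $X$ is only required to be sub-Gaussian, the two laws of $Y$ can be made identical.*

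The proof is in Appendix B.4. The first statement applies to the rank-based estimators of [10], and to the debiased estimator of [12] after marginal thresholding. The second shows that the bias $\min(1,\eta^2r)$ is permanent over the sub-Gaussian class. To go below it, an estimator must use both Gaussianity and margins of higher order.

## 4 Optimal estimation of covariance matrices with correlated cell-wise contamination

**Minimax lower bound.** We state the bounds first in terms of sample size.

**Theorem 1.** *If an accuracy $\theta\le c$ is attainable, then $\theta\ge c\eta$ and*

$$
n\ \ge\ c\,r\,\max\Big\{(\delta\theta)^{-2},\ (\delta\theta+\eta^2)^{-c\,\eta^2r/\theta}\Big\}.
$$

*Sketch of proof.* A flat spike of size $\theta$ shifts all cells of a row by $g\sqrt{\theta/r}$. Outliers can reproduce exactly any shift smaller than $\eta/2$. They can therefore replace $g$ by a bounded variable that shares about $\eta^2r/\theta$ of its moments. Hiding the direction of the spike gives the factor $r$. See Appendix B.

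**The estimator.** Split the sample into two halves. We write $n$ for the size of each, which changes only constants.

*Step 1: scales.* Let $s_j$ be four times the $\lceil n\delta/2\rceil$-th largest value of $|Y_j^i|$ in the first half. Columns with $s_j=0$ are dropped, and their covariances are estimated by zero.

*Step 2: product statistics.* For an integer $L\ge1$, let $\psi_L$ be the convolution of $\varphi$ with $y\mapsto\max(-L,\min(y,L))$. Put

$$
f_k(y)=s_k\psi_L(y/s_k),\qquad \chi_k(y)=s_k\sin(y/s_k).
$$

For $\zeta=(a,b)\in\mathbb C^p\times\mathbb C^p$, define

$$
\Phi_L(\zeta;y)=\prod_k\Big(1+\delta^{-1}\big(e^{a_kf_k(y_k)/L+b_k\chi_k(y_k)}-1\big)\Big),\qquad G_L(\zeta)=\mathbb E_{\Sigma,Q}\,\Phi_L(\zeta;Y).
$$

Let $Z$ have $2p$ independent circular complex Gaussian coordinates with $\mathbb E|Z_k|^2=\delta/r$. Let $\Psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$, applied separately to real and imaginary parts. From the second half, compute

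$$
\widehat G_L(\zeta)=\frac1{\sqrt{nr}}\sum_i\mathbb E_Z\,\Psi\Big(\sqrt{r/n}\;\Phi_L(\zeta+Z;Y^i)\Big),\qquad
\widehat m_j=\frac1{n\delta}\sum_i\big(1-\cos(Y^i_j/s_j)\big).
$$

Write $m_j=\mathbb E_{\Sigma,Q}\,\widehat m_j$. The scales are held fixed in all these expectations.

*Step 3: fitting.* A pair $(\Sigma,Q)$ with $\Sigma\in\mathcal C_r$ *fits the data* if

$$
2\sqrt{\Sigma_{jj}}\le s_j\le4\sqrt{\Sigma_{jj}}\ \text{ for all } j,\qquad \sum_js_j^2(\widehat m_j-m_j)^2\le\frac{800\,r}{n\delta}, \tag{3}
$$

and if, for all $L\ge1$ and $\|\zeta\|_\infty\le1$,

$$
|\widehat G_L(\zeta)-G_L(\zeta)|\le L\sqrt{r/n}\;\exp\big\{C_0\big(1+\eta^2r+\|\zeta\|^2/\delta\big)\big\}. \tag{4}
$$

Here $C_0$ is a large absolute constant. Let $\widehat\Sigma$ be the matrix of any fitting pair, or $0$ if there is none. The constraints are Borel, so a universally measurable choice exists.

**Non-asymptotic upper bound in the operator norm.**

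**Theorem 2.** *Assume $n\delta\ge C\log p$. Let $0<\theta\le1/2$ and $\ell=\sqrt{\log(e/\theta)}$. The estimator $\widehat\Sigma$ attains accuracy $\theta$ in each of the following cases:*

*(i) $\theta\ge C(\eta+\eta^2r)$ and $n\ge Cr(\delta\theta)^{-2}$;*

*(ii) $\theta\ge C\eta\ell$ and $n\ge Cr\max\big\{(\delta\theta)^{-2},\ (\delta\theta)^{-C\ell\,\eta^2r/\theta}\big\}$.*

*Sketch of proof.* Reweighting $X$ by $e^{\langle h,X\rangle}$ moves its mean to $\Sigma h$. If the coordinates of $h$ are small, the reweighted table still has contamination ratio $O(\eta)$, however large $\|h\|$ is. Each coordinate of $\Sigma h$ is then determined up to $O(\eta)$. Taking coordinates of size $\eta/\theta$ determines $\Sigma$ up to $\theta$. Such large tilts are too noisy to estimate directly, so we estimate small complex tilts and extrapolate with a polynomial of degree about $\ell\eta^2r/\theta$. See Appendix A.

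**The minimax rate.** Solving the two bounds for $\theta$ (Appendix C.2) gives our main result.

**Theorem 3.** *Let $\rho$ be as in (1), with its last term equal to $0$ if $\eta=0$. If $n\delta\ge C\log p$ and $\delta\ge\eta^2$, then*

$$
c\,\rho\ \le\ \mathcal R_n\ \le\ C\rho\sqrt{\log(e/\rho)} .
$$

*The first assumption is needed only for the upper bound, and the second only for the lower bound.*

For moderate sample sizes there is no logarithmic gap. Suppose $\rho<1$ and $n\le r(\delta\rho)^{-A}$ for a fixed $A\ge1$. Then $\eta^2r=x\log(e+n/r)\le A\rho$. Under the assumptions of Theorem 3, Theorem 2(i) therefore gives, with constants depending on $A$,

$$
\mathcal R_n\asymp\frac1\delta\sqrt{\frac rn}+\eta+\eta^2r .
$$

For larger $n$, the last term decays only logarithmically, until it meets the floor $\eta$.

## 5 Conclusion and future work

Correlated cell-wise outliers cause two kinds of error. One is a permanent bias, which does not depend on the dimension. The other is a spurious principal component, which grows with the effective rank and can be removed only at an exponential cost in data.

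We have not removed the factor $\sqrt{\log(e/\rho)}$, which comes from the clipping level $L$. Our estimator is not computationally efficient, and it uses the values of $r$, $\delta$ and $\varepsilon$. Closing the gap, adapting to these parameters and finding efficient algorithms remain open.

---

Appendix A proves the upper bounds and Appendix B the lower bounds. Appendix C contains the remaining computations. Auxiliary notation is local to each appendix.

## A Proofs of upper bounds

The hypotheses of Theorem 2 allow us to assume $\eta\le0.08$ throughout.

### A.1 Tools and definitions

Let $X\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le1$. The following facts follow from the standard Gaussian case [8, 15], since $\Sigma^{1/2}$ is a contraction.

**(G1)** If $F$ is $a$-Lipschitz, then $\mathbb Ee^{F(X)-\mathbb EF(X)}\le e^{a^2/2}$. Applying this to $\sqrt2gF$ and integrating over $g$ gives $\mathbb Ee^{F^2}\le\sqrt2\,e^{2(\mathbb EF)^2}$ when $a\le1/2$.

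**(G2)** For smooth $F$, we have $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. If $F$ is real, we also have $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2\|\nabla F\|^2/8}$.

**(G3)** Let $U>0$ be smooth with $\nabla\log U$ bounded, and let $\widetilde X$ have density $U/\mathbb EU$ with respect to the law of $X$. There is a coupling with $\mathbb E\|\widetilde X-X\|^2\le\mathbb E\|\nabla\log U(\widetilde X)\|^2$. This combines Talagrand's transport inequality with the logarithmic Sobolev inequality.

We also use three standard facts.

**PAC-Bayesian inequality** [4]. Fix a probability measure $\Pi_0$ and a measurable $f$. With probability at least $1-e^{-t}$, for all $\Pi\ll\Pi_0$,

$$
\frac1n\sum_i\int f(Y^i,\zeta)\,d\Pi\le\int\log\mathbb Ee^{f(Y,\zeta)}\,d\Pi+\frac{\mathrm{KL}(\Pi,\Pi_0)+t}{n}.
$$

**Schur's inequality.** If $N\succeq0$, then $\|N\odot M\|\le\max_jN_{jj}\,\|M\|$.

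**Decoupling.** If $M$ is symmetric, there are $u,w$ with disjoint supports such that $\|u+w\|=1$ and $|u^\top Mw|\ge\|\operatorname{off}M\|/4$. Indeed, $v^\top\operatorname{off}(M)v=4\,\mathbb E\,v_S^\top Mv_{S^c}$ for a uniformly random subset $S$.

Finally, $\psi_L$ is odd, entire and bounded on horizontal strips. On $\mathbb R$ it satisfies $|\psi_L|\le L$ and $0\le\psi_L'\le1$. Since $|\varphi(y-z)|=e^{(\operatorname{Im}z)^2/2}\varphi(y-\operatorname{Re}z)$, for $|\operatorname{Im}z|\le2$ we have

$$
|\psi_L(z)|\le e^2L,\qquad |1-\psi_L'(z)|\le e^2\,\mathbb P\big(|\operatorname{Re}z+g|>L\big). \tag{5}
$$

### A.2 The true pair fits the data

**Lemma 1.** *If $n\delta\ge C\log p$, the true pair satisfies (3) and (4) with probability at least $0.8$.*

*Proof.* Write $\sigma_j^2=\Sigma_{jj}$. We have $\mathbb P(|Y_j|>\sigma_j)\le0.4\,\delta$ and $\mathbb P(|Y_j|\ge\sigma_j/2)\ge0.6\,\delta$. By Chernoff's bound, $2\sigma_j\le s_j\le4\sigma_j$ for all $j$ with probability at least $1-2pe^{-cn\delta}\ge0.95$. Condition on such scales. Then

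$$
s_j\le4,\qquad\|s\|^2\le16r .
$$

Since $\operatorname{Var}\widehat m_j\le5/(n\delta)$, Markov's inequality gives the second part of (3) with probability at least $0.9$.

For (4), fix $\|\zeta\|_\infty\le1$ and write $\zeta_k=(a_k,b_k)$. Let $\phi_k=e^{a_kf_k/L+b_k\chi_k}-1$, and let $\widetilde\phi_k$ be the same function at $\zeta+Z$. The circular symmetry of $Z$ gives $\mathbb E_Z\widetilde\phi_k=\phi_k$, and hence $\mathbb E\Phi_L(\zeta+Z;Y)=G_L(\zeta)$. Moreover, $|\phi_k|\le Cs_k|\zeta_k|$ and

$$
\mathbb E_Z|\widetilde\phi_k|^2=|\phi_k|^2+|1+\phi_k|^2\big(e^{(f_k^2/L^2+\chi_k^2)\delta/r}-1\big)\le Cs_k^2\big(|\zeta_k|^2+\delta/r\big).
$$

Given $X$ and $\xi$, the factors of $|\Phi_L(\zeta+Z;Y)|^2$ are independent. The mean of the $k$-th factor is at most

$$
\exp\big\{2\operatorname{Re}\phi_k(X_k)+C\eta s_k|\zeta_k|+Cs_k^2(|\zeta_k|^2/\delta+1/r)\big\}.
$$

The function $\sum_k\operatorname{Re}\phi_k(X_k)$ is $C\|\zeta\|$-Lipschitz. Its mean is $O(\|\zeta\|^2)$, because $f_k$ and $\chi_k$ are odd. By (G1) and $\eta\sqrt r\|\zeta\|\le\eta^2r+\|\zeta\|^2$,

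$$
V(\zeta):=\mathbb E|\Phi_L(\zeta+Z;Y)|^2\le\exp\{C(1+\eta^2r+\|\zeta\|^2/\delta)\}.
$$

Apply the PAC-Bayesian inequality with $\Pi_0$ the law of $Z$, with $\Pi$ the law of $\zeta+Z$, and with $t=L+4$. The divergence equals $r\|\zeta\|^2/\delta$. Take for $f$ the real and imaginary parts of $\pm\Psi(\sqrt{r/n}\,\Phi_L)$, and use $\pm\Psi(u)\le\log(1\pm u+u^2/2)$. This gives, simultaneously in $\zeta$,

$$
|\widehat G_L(\zeta)-G_L(\zeta)|\le2\sqrt{r/n}\,\big(V(\zeta)+\|\zeta\|^2/\delta+L+4\big).
$$

The total failure probability is at most $\sum_L4e^{-L-4}<0.05$. ∎

The rest of the proof is deterministic. Let $(\Sigma,Q)$ and $(\Sigma',Q')$ both fit the data, with primes marking the quantities of the second pair. Set

$$
\Delta=\Sigma-\Sigma',\quad \vartheta=\|\Delta\|\le1,\quad \alpha=\delta^{-1}\sqrt{r/n}\,e^{C_0\eta^2r},\quad \lambda_j=e^{-\Sigma_{jj}/(2s_j^2)} .
$$

For a vector $b$, let $|b|_s=\sum_js_j|b_j|\le4\sqrt r\,\|b\|$. By (4),

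$$
|G_L(\zeta)-G_L'(\zeta)|\le CL\delta\alpha\,e^{C\|\zeta\|^2/\delta}\qquad(\|\zeta\|_\infty\le1). \tag{6}
$$

Since $m_j=1-\lambda_j+\eta\,\mathbb E(1-\cos(\xi_j/s_j))$, condition (3) gives

$$
s_j|\lambda_j-\lambda_j'|\le2\eta s_j+\upsilon_j,\qquad\text{with }\|\upsilon\|\le C\alpha. \tag{7}
$$

### A.3 Pairs of cells and proof of Theorem 2(i)

**Lemma 2.** *We have $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ has zero diagonal, $|(\Delta_1)_{jk}|\le C\eta^2s_js_k$, and $\|\Delta_2\|\le C(\eta+\alpha)$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_j)$ and define

$$
N_{jk}=\sinh\frac{\Sigma_{jk}}{s_js_k},\qquad B_{jk}=s_js_kN_{jk},\qquad\Gamma_{jk}=\mathbb E\chi_j(\xi_j)\chi_k(\xi_k).
$$

The Gaussian characteristic function gives $\mathbb E\chi_j(X_j)\chi_k(X_k)=(\Lambda B\Lambda)_{jk}$. Let $u,w$ have disjoint supports and norms at most one. By (2), the independence of $X$ and $\xi$, and $\mathbb E\chi_j(X_j)=0$,

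$$
\partial_z\partial_{z'}G_1(0,zu+z'w)\big|_{z=z'=0}=u^\top(\Lambda B\Lambda+\eta^2\Gamma)w .
$$

Cauchy's estimate on $|z|=|z'|=\sqrt\delta$, together with (6) and decoupling, yields

$$
\big\|\operatorname{off}\big(\Lambda B\Lambda-\Lambda'B'\Lambda'+\eta^2(\Gamma-\Gamma')\big)\big\|\le C\alpha .
$$

The power series of $\sinh$ shows that $N$ and $N'$ are positive semidefinite, with diagonal at most $\sinh(1/4)<1/2$. With Schur's inequality, it also gives $\|B'\|\le2$.

Split $\Lambda-\Lambda'$ according to (7), and bound the contribution of the second part in Frobenius norm. This gives $\|(\Lambda-\Lambda')B'^{1/2}\|\le C(\eta+\alpha)$, and hence $\|\Lambda B'\Lambda-\Lambda'B'\Lambda'\|\le C(\eta+\alpha)$. Since $\lambda_j\ge e^{-1/8}$ and $|\Gamma_{jk}|,|\Gamma'_{jk}|\le s_js_k$, the matrix $\operatorname{off}(B-B')$ has a decomposition of the required form.

To pass to $\Delta$, note that $\operatorname{off}\Delta=M\odot\operatorname{off}(B-B')$, where

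$$
M_{jk}=\int_0^1\big(1+(tN_{jk}+(1-t)N'_{jk})^2\big)^{-1/2}dt\in(0,1].
$$

Expanding the integrand and applying Schur's inequality gives $\|M\odot E\|\le\sum_{i\ge0}4^{-i}\|E\|\le2\|E\|$ for every $E$. So the decomposition carries over to $\operatorname{off}\Delta$. Finally, $|\Delta_{jj}|\le3s_j^2|\lambda_j-\lambda_j'|\le C(\eta+\alpha)$. ∎

In particular,

$$
\vartheta\le C(\eta^2r+\eta+\alpha). \tag{8}
$$

In case (i) of Theorem 2 we have $\eta^2r\le1$, so $\alpha\le C\delta^{-1}\sqrt{r/n}$. Lemma 1 and (8) prove that case.

### A.4 Tilting the contaminated law

Fix an integer $L\ge4$ and numbers $A\ge1$ and $\tau>0$ with $L\tau\le c_1$, where $c_1$ is a small absolute constant. Put $\gamma=e^{-L^2/16}$.

Let $h\in\mathbb R^p$ have support $I$, let $J$ be a set disjoint from $I$, and put $\beta=\Sigma h$. We call $(h,J)$ *admissible for $\Sigma$* if

$$
|h_k|\le\tau s_k\ \text{ and }\ |\beta_k|\le s_k\quad(k\in I),\qquad|\beta_j|\le As_j\quad(j\in J).
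$$

For a real vector $b$ supported on $J$, define the entire functions

$$
F_0(z)=G_L(zLh,0),\qquad F_1(z)=\partial_{z'}G_L(zLh,z'b)\big|_{z'=0},\qquad\mu(z)=\sum_jb_j\lambda_js_j\sin\frac{z\beta_j}{s_j}.
$$

Set $\kappa=h^\top\Sigma h$ and

$$
\mathcal E=\eta|b|_s+(\gamma+\eta L\tau)\|h\|\|b\|.
$$

The ratio $F_1/F_0$ is a tilted mean of the observations, and $\mu$ is its counterpart for clean data and an unclipped tilt.

**Lemma 3.** *Let $(h,J)$ be admissible for $\Sigma$, and let $K\ge A+\gamma^2\|h\|^2+\eta L\tau r$.*

*(a) For $|z|\le2$,*

$$
|e^{-z^2\kappa/2}F_0|\le e^{CK},\qquad|e^{-z^2\kappa/2}(F_1-\mu F_0)|\le e^{CK}\mathcal E .
$$

*(b) For $z\in[0,1]$,*

$$
e^{-z^2\kappa/2}F_0\ge e^{-CK},\qquad|F_1-\mu F_0|\le C\mathcal E F_0 .
$$

*Proof.* Let $\bar f_k(y)=f_k(y)-y$ and $o_k=e^{zh_kf_k(\xi_k)}-1$. For $y\in\mathbb R^p$, define

$$
U(y)=\prod_{k\in I}e^{zh_k\bar f_k(y_k+z\beta_k)}\Big(1+\eta o_ke^{-zh_kf_k(y_k+z\beta_k)}\Big),\qquad V(y)=\sum_jb_j\chi_j(y_j+z\beta_j)-\mu(z).
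$$

By (2), $F_0=\mathbb E\prod_{k\in I}(e^{zh_kf_k(X_k)}+\eta o_k)$. For $F_1$, the integrand has the extra factor $\sum_jb_j(\chi_j(X_j)+\eta\chi_j(\xi_j))$. For real $z$, factor out $e^{z\langle h,X\rangle}$ and use the shift formula $\mathbb E[e^{z\langle h,X\rangle}H(X)]=e^{z^2\kappa/2}\,\mathbb EH(X+z\beta)$. This gives

$$
e^{-z^2\kappa/2}F_0=\mathbb EU(X),\qquad e^{-z^2\kappa/2}(F_1-\mu F_0)=\mathbb E\Big[U(X)\Big(V(X)+\eta\sum_jb_j\chi_j(\xi_j)\Big)\Big]. \tag{9}
$$

The functions $f_k$ and $\chi_j$ are bounded on horizontal strips. Both sides are therefore entire, and (9) holds on $\mathbb C$.

Now let $|z|\le2$ and condition on $\xi$. This leaves the law of $X$ unchanged, and all bounds below are uniform in $\xi$. We have $\mathbb EV=0$ and $\|\nabla V\|\le e^{2A}\|b\|$. For real $z$, the latter improves to $\|\nabla V\|\le\|b\|$. Also, $|\eta\sum_jb_j\chi_j(\xi_j)|\le\eta|b|_s$.

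*The logarithm of $U$.* Put $q_k(u)=e^2\,\mathbb P(|u/s_k+g|>L-2)$. By (5) and admissibility, $|\bar f_k'(u+z\beta_k)|\le q_k(u)$ for $k\in I$ and real $u$. The function $q_k$ is bounded and $C/s_k$-Lipschitz. Since $X_k/s_k+g$ has variance at most $5/4$, we have $\mathbb Eq_k(X_k)\le C\gamma^4$. Consequently,

$$
N(y)=\Big(\sum_kh_k^2q_k(y_k)^2\Big)^{1/2}
$$

is $C\tau$-Lipschitz, and $\mathbb EN(X)^4\le C\gamma^4\|h\|^4$.

By (5), both $|zh_kf_k(y_k+z\beta_k)|$ and $|o_k|$ are at most $CL\tau s_k^2$, which is small. So $\log U$ can be defined factor by factor. Oddness gives $\mathbb E\bar f_k(X_k)=0$, and hence $|\mathbb E\bar f_k(X_k+z\beta_k)|\le C\gamma^4|\beta_k|$. Using $\|\beta\|\le\|h\|$, we obtain

$$
|\mathbb E\log U|\le C\gamma^4\|h\|^2+C\eta L\tau r\le CK,\qquad\|\nabla\log U\|\le2N+C\eta L\tau\|h\|. \tag{10}
$$

*Proof of (a).* Since $\|h\|\le4\tau\sqrt r$, we have $(\eta L\tau\|h\|)^2\le K$. Apply (G2) to $4\log|U|$, and then (G1) to a constant multiple of $N$. The latter is allowed because $\tau$ is small. We get

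$$
\mathbb E|U|^4\le e^{CK}\,\mathbb Ee^{CN^2}\le e^{CK}.
$$

By (G2) and the Cauchy–Schwarz inequality,

$$
|\mathbb EUV|\le(\mathbb E|U|^4)^{1/4}(\mathbb E\|\nabla\log U\|^4)^{1/4}e^{2A}\|b\|\le e^{CK}(\gamma+\eta L\tau)\|h\|\|b\|.
$$

Inserting these bounds in (9) proves (a).

*Proof of (b).* For real $z$ we have $U>0$, and Jensen's inequality with (10) gives $\mathbb EU\ge e^{-CK}$. Take the coupling in (G3), and let $W^2=\mathbb E\|\widetilde X-X\|^2<\infty$. By (10) and the Lipschitz bound on $N$,

$$
W\le2\big(\mathbb EN(\widetilde X)^2\big)^{1/2}+C\eta L\tau\|h\|\le C(\gamma+\eta L\tau)\|h\|+C\tau W .
$$

For small $c_1$, the last term can be absorbed on the left. Therefore

$$
\frac{|\mathbb EUV|}{\mathbb EU}=|\mathbb EV(\widetilde X)-\mathbb EV(X)|\le\|b\|W\le C(\gamma+\eta L\tau)\|h\|\|b\| .
$$

Integrating over $\xi$ in (9) proves (b). ∎

### A.5 Extrapolation from small tilts

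**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $(h,J)$ be admissible for both $\Sigma$ and $\Sigma'$. Suppose that $\max(\gamma,\eta,\theta)\le\vartheta$, that $\theta\le1/2$, that $\eta$ is sufficiently small, and that*

$$
K\ge A+\log L+\eta L\tau r+\frac{\eta^2r}{\vartheta}+(\vartheta+\vartheta^2L^2)\|h\|^2,\qquad\alpha\le(\delta\theta)^{C_1K}. \tag{11}
$$

*Then every real vector $w$ supported on $J$ satisfies*

$$
|w^\top\Delta h|\le C\eta|w|_s+CAE\|w\|,\qquad\text{where }E=(\gamma+\eta L\tau)\|h\|+e^{-K}\sqrt\vartheta .
$$

*Proof.* Let $b$ be a unit vector supported on $J$. Lemma 3 applies to both pairs with this $K$. Condition (11) also gives

$$
|\kappa-\kappa'|\le K,\qquad\alpha\le e^{-K}\sqrt\vartheta,\qquad\eta\sqrt r+\vartheta\|h\|+\mathcal E\le C\sqrt{K\vartheta}.
$$

Consider the entire functions

$$
H_0=e^{-z^2\kappa/2}(F_0-F_0'),\qquad H_1=e^{-z^2\kappa/2}\big[(F_1-F_1')-\mu(F_0-F_0')\big].
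$$

Recall that primes here refer to the second pair. We have the identity

$$
e^{z^2\kappa/2}H_1=(F_1-\mu F_0)-(F_1'-\mu'F_0')+(\mu-\mu')F_0'. \tag{12}
$$

*The large disc.* For $|z|\le2$, (7) gives $|\mu-\mu'|\le Ce^{2A}(\eta\sqrt r+\alpha+\vartheta\|h\|)$. By Lemma 3(a) and (12),

$$
|H_0|\le e^{CK},\qquad|H_1|\le e^{CK}\sqrt\vartheta .
$$

*The small disc.* For $|z|\le\delta\theta$, we have

$$
\|zLh\|_\infty\le1,\qquad\|zLh\|^2\le\delta K,\qquad|z|^2\kappa\le K,\qquad|\mu|\le e^A|z|\|h\|\le e^{CK}.
$$

Apply (6), together with Cauchy's estimate on $|z'|=\sqrt\delta$ for $F_1-F_1'$. This gives $|H_0|,|H_1|\le\alpha e^{CK}$.

*The real segment.* Let $H$ be entire and let $M\ge1$ be an integer. Bound its first $M$ Taylor coefficients on the small disc and the others on the large disc. For $z\in[0,1]$ this yields

$$
|H(z)|\le(\delta\theta)^{-M}\sup_{|z|\le\delta\theta}|H|+2^{1-M}\sup_{|z|\le2}|H| .
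$$

By Lemma 3(b), $e^{-z^2\kappa/2}F_0'\ge e^{-CK}$ on $[0,1]$. Choose $M=\lceil C'K\rceil$ with $C'$ large, and then choose $C_1$ large. On $[0,1]$ we obtain

$$
e^{z^2\kappa/2}|H_0|\le F_0',\qquad e^{z^2\kappa/2}|H_1|\le e^{-K}\sqrt\vartheta\,F_0' .
$$

The first bound implies $F_0\le2F_0'$. Dividing (12) by $F_0'$ and applying Lemma 3(b) then gives

$$
|\mu(z)-\mu'(z)|\le C\eta|b|_s+CE\|b\|\qquad(0\le z\le1).
$$

By homogeneity, this holds for every real $b$ supported on $J$.

*Inverting the sine.* By (7), we may replace $\lambda_j'$ by $\lambda_j$ in $\mu'$, at the cost of changing $C$. For each $z$, choose the signs of the $b_j$ so that all terms of the difference are nonnegative. Then integrate over $z\in[0,1]$ and apply Lemma 6 of Appendix C. This gives

$$
\sum_{j\in J}|b_j|\min\{s_j,|(\Delta h)_j|\}\le C\eta|b|_s+CE\|b\|. \tag{13}
$$

Let $J_1=\{j\in J:|(\Delta h)_j|>s_j\}$. Taking $b=w_{J\setminus J_1}$ in (13) bounds the contribution of $J\setminus J_1$ to $w^\top\Delta h$. Taking $b=w_{J_1}$ and using $C\eta\le1/2$ gives $|w_{J_1}|_s\le CE\|w\|$. Since $|(\Delta h)_j|\le2As_j$ on $J$, the contribution of $J_1$ is at most $CAE\|w\|$. ∎

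### A.6 Proof of Theorem 2(ii)

Let $D$ be a large absolute constant, fixed at the end of the proof. Constants written $C$ do not depend on $D$, while $C_D$ may. Let $C_*$ be sufficiently large in terms of $D$. We claim that

$$
\eta\ell+\alpha\le\theta/C_*\quad\text{and}\quad\alpha\le(\delta\theta)^{C_*\ell\eta^2r/\theta}\qquad\Longrightarrow\qquad\vartheta\le\theta. \tag{14}
$$

This claim implies the theorem. If $\eta^2r/\theta$ is below a small constant, case (i) applies. Otherwise $\ell\eta^2r/\theta$ is bounded below, and $e^{C_0\eta^2r}\le(\delta\theta)^{-2C_0\ell\eta^2r/\theta}$. The hypotheses of (ii), with a large enough constant, then imply those of (14), and Lemma 1 concludes.

To prove (14), suppose that $\vartheta>\theta$. We may assume $\eta+\alpha\le\vartheta/D^2$. By (8), the ratio

$$
R=\eta^2r/\vartheta
$$

is at least an absolute constant, so we may also assume $DR\ge1$. By Lemma 2, the diagonal of $\Delta$ is at most $C\vartheta/D^2$. Decoupling therefore provides $u,w$ with disjoint supports such that $v=u+w$ is a unit vector and

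$$
|u^\top\Delta w|\ge\vartheta/5. \tag{15}
$$

*Splitting by scale.* Let $t_i=2^{-i}\sqrt r$, and let $i_*$ be the least integer with $2^{i_*}\ge DR$. Define

$$
S_0=\{j:|v_j|\le s_j/t_0\},\qquad S_i=\{j:s_j/t_{i-1}<|v_j|\le s_j/t_i\}\quad(1\le i\le i_*).
$$

Let $S_\infty$ contain the remaining indices. Then $|v_{S_\infty}|_s\le t_{i_*}$. By Lemma 2, the terms of $u^\top\Delta w$ involving $S_\infty$ contribute at most

$$
C\eta^2t_{i_*}\sqrt r+C(\eta+\alpha)\le C\vartheta/D .
$$

For $0\le i\le i_*$, put $\omega_i=\|v_{S_i}\|^2+\mathbf 1_{i=0}$. Then $\sum_i\omega_i\le2$ and $|v_{S_i}|_s\le4t_i\omega_i$.

*Parameters for a pair of scales.* Fix $i\le i'\le i_*$ and put $\nu=i'-i$. Let $(\bar u,\bar w)$ be either $(u_{S_i},w_{S_{i'}})$ or $(w_{S_i},u_{S_{i'}})$. Choose

$$
\tau=\frac{D\eta}{\vartheta}2^{-3\nu/4},\qquad T=\tau t_i,\qquad A=2^{\nu/2},\qquad L=\Big\lceil4\sqrt{\log(D/\vartheta)+\nu}\Big\rceil .
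$$

We have $L\le C_D\ell\sqrt{1+\nu}$. For large $C_*$, these choices satisfy

$$
AL\tau\le c_12^{-\nu/8},\qquad\gamma\le\frac{\vartheta}{D}e^{-\nu},\qquad\frac T{t_{i'}}=\frac{D\eta}\vartheta2^{\nu/4},\qquad T\ge\frac1{2\sqrt{R\vartheta}}. \tag{16}
$$

The last inequality uses $2^{i_*}\le2DR$.

*An admissible tilt.* For $h\in\mathbb R^p$, let $B_k(h)=|(\Sigma h)_k|+|(\Sigma'h)_k|$, so that $\|B(h)\|\le2\|h\|$. Brouwer's theorem, applied on the box $\{|h_k|\le T|\bar u_k|\}$, gives a solution of

$$
h_k=T\bar u_k\big(1-B_k(h)/s_k\big)_+\qquad\text{for all }k .
$$

It satisfies $|h_k|\le T|\bar u_k|\le\tau s_k$, and $B_k(h)<s_k$ on its support. Let $J=\{j\in\operatorname{supp}\bar w:B_j(h)\le As_j\}$. Then $(h,J)$ is admissible for both matrices.

Moreover, $|h_k-T\bar u_k|\le\tau B_k(h)$ for all $k$, and $|\bar w_j|\le B_j(h)/(At_{i'})$ outside $J$. Hence

$$
\|\bar u-h/T\|\le2\tau\|\bar u\|,\qquad\|\bar w-\bar w_J\|\le\frac{2D\eta}\vartheta2^{-\nu/4}\|\bar u\|. \tag{17}
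$$

*Checking (11).* Since $\|h\|\le T\|\bar u\|\le\tau\sqrt r$, we have

$$
\vartheta\|h\|^2\le D^2R\,2^{-3\nu/2},\qquad\vartheta L^2\le C_D(1+\nu),\qquad\eta L\tau r\le C_D\ell R .
$$

Also $A\le\sqrt{2DR}$ and $\log L\le C_D\ell R$. Thus a single value $K=C_D\ell R\ge DR$ satisfies the first part of (11) for all pairs of scales. The second part follows from (14), since $R\le\eta^2r/\theta$.

*Summing.* Write

$$
|\bar w^\top\Delta\bar u|\le\vartheta\|\bar w-\bar w_J\|\|\bar u\|+\vartheta\|\bar w\|\|\bar u-h/T\|+T^{-1}|\bar w_J^\top\Delta h| .
$$

Apply (17) to the first two terms, and Lemma 4 with (16) to the third. This gives

$$
|\bar w^\top\Delta\bar u|\le C\Big(D\eta+\frac\vartheta D\Big)2^{-\nu/8}(\omega_i+\omega_{i'})+C\vartheta\,DR\,e^{-DR}.
$$

Summed over all pairs of scales, the first term is at most $C\vartheta/D$. There are $(i_*+1)^2\le(2DR)^2$ ordered pairs, so the second term sums to at most $C\vartheta(DR)^3e^{-DR}\le C\vartheta/D$.

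We conclude that $|u^\top\Delta w|\le C\vartheta/D$. For $D$ large, this contradicts (15). ∎

## B Proofs of lower bounds

### B.1 Reduction to testing and the classical terms

We set the last $p-r$ coordinates of $X$ and $\xi$ to zero and use $r\times r$ covariance matrices of norm at most $2$. Dividing the data by $\sqrt2$ places them in $\mathcal C_r$.

Suppose that a small $\theta$ is attainable, and put $t=8\theta$. Hypotheses whose matrices are more than $t/2$ apart can then be distinguished with error probability at most $1/4$. We use this in two ways.

**(T1)** For two such hypotheses, the laws of $Y$ satisfy $n\,\mathrm{TV}(P,P')\ge1/2$.

**(T2)** Hoeffding's inequality and a greedy choice give a set $\mathcal V\subset\{\pm r^{-1/2}\}^r$ with $|\mathcal V|\ge\max(2,e^{r/8}/2)$ and $|\langle v,v'\rangle|\le1/2$ for $v\ne v'$. Then $\|vv^\top-v'v'^\top\|\ge\sqrt3/2$. Suppose that $\Sigma_v=\Sigma_0\pm tvv^\top$, with a fixed sign, and that every law $P_v$ has divergence at most $\kappa$ from one fixed law. Then $n\kappa\ge cr$. This follows from Fano's inequality when $|\mathcal V|\ge16$, and from Pinsker's inequality otherwise.

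The first two terms of the lower bound appear in [12, 11]. We include short proofs.

*The bias term.* We follow [5]. Let $\varphi_*$ be the density of $\mathcal N(0,1+t)$, and let $\upsilon=\mathrm{TV}(\varphi,\varphi_*)\le t$. If $t\le\eta$, then

$$
Q=\eta^{-1}(\varphi_*-\varphi)_++(1-\upsilon/\eta)\varphi,\qquad Q'=\eta^{-1}(\varphi-\varphi_*)_++(1-\upsilon/\eta)\varphi
$$

are probability densities with $\varphi+\eta Q=\varphi_*+\eta Q'$. Using them in one coordinate contradicts (T1). Hence $\eta<8\theta$.

*The missing-value term.* Take $\xi=0$ and $\Sigma_v=I+t\operatorname{off}(vv^\top)$. For $\|M\|\le1/2$, we have $\mathrm{KL}(\mathcal N(0,I+M),\mathcal N(0,I))\le\|M\|_F^2$. Each off-diagonal entry is retained with probability $\delta^2$. So (T2) applies with $\kappa=\delta^2t^2$, and $n\ge cr(\delta\theta)^{-2}$.

### B.2 Hypothesis construction

For $a\in\mathbb C$, let $\varphi_a=\varphi(\cdot-a)$. Put

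$$
q(y)=\frac{(1+|y|)\varphi(y)}{1+\sqrt{2/\pi}},\qquad q_a=q+\eta^{-1}(\varphi_a-\varphi).
$$

For real $|a|\le1$, we have $\varphi_a(y)/\varphi(y)\ge1-|a|(1+|y|)$. So $q_a$ is a probability density when $|a|\le\min(1,\eta/2)$.

Let $P_0$ be the law of one cell with clean density $\varphi$ and outlier density $q$. It is symmetric. Let $\nu_a=\delta(\varphi_a-\varphi)\,dy$. A cell with clean density $\varphi_a$ and outlier density $q_b$ has law

$$
P_0+\nu_a+\nu_b. \tag{18}
$$

Thus a small shift of the clean value and a change of the outlier law are interchangeable.

Let $k=\lfloor\eta^2r/(16t)\rfloor$. If $k=0$, the second term in Theorem 1 is dominated by the first, so assume $k\ge1$. Let $W$ follow the $k$-point Gauss–Hermite quadrature of $\mathcal N(0,1)$. It is symmetric and satisfies

$$
|W|\le2\sqrt k,\qquad\mathbb EW^j=\mathbb Eg^j\ \ (j<2k),\qquad0\le\mathbb EW^j\le\mathbb Eg^j\ \ (j\ge0).
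$$

The first bound holds because the nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. The last holds because Gauss quadrature underestimates functions with a nonnegative derivative of order $2k$.

Put $\omega=\sqrt{t/r}$. Then $\omega|W|\le\eta/2$, so $Q_*=\mathbb E\,q_{\omega W}^{\otimes r}$ is a probability law. We use the following three hypotheses, where $g$ and $W$ are independent and $\mathbf 1$ is the all-ones vector.

| Covariance | Outlier law | Law of $Y$ |
|---|---|---|
| $I+\omega^2\mathbf 1\mathbf 1^\top$ | $q^{\otimes r}$ | $P_1=\mathbb E(P_0+\nu_{\omega g})^{\otimes r}$ |
| $I$ | $Q_*$ | $P_2=\mathbb E(P_0+\nu_{\omega W})^{\otimes r}$ |
| $I-\omega^2\mathbf 1\mathbf 1^\top$ | $Q_*$ | $P_3=\mathbb E(P_0+\nu_{\mathrm i\omega g}+\nu_{\omega W})^{\otimes r}$ |

The first two rows follow from (18). For the third, a Gaussian integral shows that the clean density equals $\mathbb E\varphi_{\mathrm i\omega g}^{\otimes r}$. The law of $Y$ is linear in that density, so (18) still applies.

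### B.3 Divergence of hypotheses and proof of Theorem 1

**Lemma 5.** *Let $\phi_a\in L^2(\varphi)$ be complex functions of mean zero, and let $\mathsf m$ be a finite signed measure with $\int\|\phi_a\|^r\,d|\mathsf m|<\infty$. Put $M=\int(P_0+\delta\phi_a\varphi\,dy)^{\otimes r}\,d\mathsf m(a)$. Then*

$$
\int\Big|\frac{dM}{dP_0^{\otimes r}}\Big|^2dP_0^{\otimes r}\le\iint\big(1+\delta\langle\phi_a,\phi_b\rangle_{L^2(\varphi)}\big)^r\,d\mathsf m(a)\,d\mathsf m(b).
$$

*Proof.* Expand the tensor power over the subsets $S$ of coordinates that carry a factor $\phi_a$. The resulting terms are orthogonal in $L^2(P_0^{\otimes r})$. Since $P_0\ge\delta\varphi\,dy$, the term indexed by $S$ has squared norm at most

$$
\delta^{|S|}\Big\|\int\phi_a^{\otimes|S|}d\mathsf m\Big\|^2_{L^2(\varphi^{\otimes|S|})}=\delta^{|S|}\iint\langle\phi_a,\phi_b\rangle^{|S|}\,d\mathsf m\,d\mathsf m .
$$

Summing over $S$ proves the lemma. ∎

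We apply it using $\langle\varphi_a/\varphi-1,\varphi_b/\varphi-1\rangle=e^{a\bar b}-1$. Put $y=\delta t+\eta^2$, which is small because $\eta<8\theta$.

*A known direction.* Take $\mathsf m$ to be the law of $g$ minus the law of $W$, and let $B\sim\mathrm{Bin}(r,\delta)$. Since $(1-\delta+\delta e^u)^r=\mathbb Ee^{uB}$, Lemma 5 gives

$$
4\,\mathrm{TV}(P_1,P_2)^2\le\sum_{j\ge2k}\frac{t^j\,\mathbb E(B/r)^j}{j!}\big(\mathbb Eg^j-\mathbb EW^j\big)^2\le2t^{2k}\,\mathbb E(B/r)^{2k}.
$$

Here we used $(\mathbb Eg^j)^2\le j!$.

The moment $\mathbb E(B/r)^{2k}$ is the probability that $2k$ independent uniform indices all belong to a $\mathrm{Ber}(\delta)$ subset of $\{1,\dots,r\}$. Revealing the indices one at a time bounds it by $(\delta+2k/r)^{2k}$. Since $2kt/r\le\eta^2$, we get $\mathrm{TV}(P_1,P_2)\le y^k$. By (T1),

$$
n\ge y^{-k}/2. \tag{19}
$$

*A hidden direction.* Let $(W',g')$ be an independent copy of $(W,g)$. Lemma 5 gives

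$$
1+\chi^2(P_3,P_0^{\otimes r})\le\mathbb E(1+\delta\mathcal K)^r,\qquad\mathcal K=\sum_{a\in\{W,\mathrm ig\}}\ \sum_{b\in\{W',-\mathrm ig'\}}\big(e^{\omega^2ab}-1\big).
$$

Put $Z=W+\mathrm ig$, $Z'=W'-\mathrm ig'$ and $S=(|W|+|g|)(|W'|+|g'|)$. Both $1+\delta\mathcal K$ and $e^{\delta\omega^2ZZ'}$ have modulus at most $e^{\omega^2S}$, and they differ by at most $\omega^4S^2e^{\omega^2S}$. Therefore

$$
\big|\mathbb E(1+\delta\mathcal K)^r-\mathbb Ee^{\delta tZZ'}\big|\le r\omega^4\,\mathbb E\big[S^2e^{tS}\big]\le C/r .
$$

The last step holds because $t$ is small and the even moments of $W$ are dominated by those of $g$.

For $1\le j<2k$, moment matching gives $\mathbb EZ^j=\mathbb E(g'+\mathrm ig)^j=0$. All odd moments of $Z$ vanish. For even $j$, we have $|\mathbb EZ^j|\le\mathbb E(g'^2+g^2)^{j/2}=2^{j/2}(j/2)!$. Hence

$$
\mathbb Ee^{\delta tZZ'}=\sum_j\frac{(\delta t)^j}{j!}|\mathbb EZ^j|^2\le1+\sum_{j\ge2k}(2\delta t)^j\le1+2y^k .
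$$

It follows that $\mathrm{KL}(P_3,P_0^{\otimes r})\le C(y^k+1/r)$.

Flipping the signs of coordinates of both $X$ and $\xi$ turns the third hypothesis into one with covariance $I-tvv^\top$, for any $v\in\mathcal V$. It leaves $P_0^{\otimes r}$ unchanged. By (T2),

$$
n\,(y^k+1/r)\ge cr. \tag{20}
$$

*Conclusion.* Use (20) if $y^{-k/2}\le r$, and (19) otherwise. In both cases $n\ge cr\,y^{-k/2}$. Finally, $k\ge\eta^2r/(256\,\theta)$ and $y\le(\delta\theta+\eta^2)^{1/2}$. This proves Theorem 1. ∎

### B.4 Proof of Proposition 1

We may assume $\eta>0$. Now let $t=\min(1,\eta^2r)/16$ and $\omega=\sqrt{t/r}\le\min(1,\eta)/4$.

For the second statement, let $W$ be a random sign. Take a standard Gaussian vector plus $\omega W\mathbf 1$ as clean vector, with outlier law $q^{\otimes r}$. This vector is sub-Gaussian. By (18), it produces the same law of $Y$ as a standard Gaussian vector with outlier law $\mathbb Eq_{\omega W}^{\otimes r}$. The two covariance matrices differ by $t$ in norm.

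For the first statement, let $H_m$ be the orthonormal Hermite polynomials, and let $\tilde q$ be the density of $\mathcal N(0,2)$. Cramér's inequality $|H_m(y)|\le1.09\,e^{y^2/4}$ [17, 22.14.17] gives $|H_m|\varphi\le2\tilde q$. For independent random signs $\epsilon_m$, the function

$$
\tilde q_\epsilon=\tilde q+\eta^{-1}\sum_{m\ge1}\epsilon_m\omega^mH_m\varphi
$$

is therefore a probability density. Compare the pairs

$$
\big((1-\omega^2)I+\omega^2\mathbf 1\mathbf 1^\top,\ \tilde q^{\otimes r}\big)\qquad\text{and}\qquad\big(I,\ \mathbb E\tilde q_\epsilon^{\otimes r}\big).
$$

Let $\widetilde P_0$ be the law of a cell with clean density $\varphi$ and outlier density $\tilde q$. Under both pairs, any two distinct cells have joint law

$$
\widetilde P_0^{\otimes2}+\delta^2\sum_{m\ge1}\omega^{2m}(H_m\varphi\,dy)^{\otimes2}.
$$

For the first pair this is Mehler's formula, and for the second it follows by averaging over the signs. The matrices differ by $\omega^2(r-1)\ge t/2$ in norm. ∎

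## C Proofs of technical results

### C.1 An inequality for the sine function

**Lemma 6.** *For all real $a,a'$, we have $\int_0^1|\sin az-\sin a'z|\,dz\ge c\min(1,|a-a'|)$.*

*Proof.* The integrand equals $2|\cos\omega_+z|\,|\sin\omega_-z|$, with $\omega_\pm=(a\pm a')/2$. For $0<u\le1/2$, each of the sets

$$
\{z\in[0,1]:|\cos\omega_+z|<u\},\qquad\{z\in[0,1]:|\sin\omega_-z|<u\min(1,|\omega_-|)\}
$$

has measure at most $Cu$. This is immediate for frequencies at most one, and it follows by counting periods otherwise. Choose $u$ so that the union of the two sets has measure at most $1/2$. ∎

### C.2 Proof of Theorem 3

Write $N=\log(e+n/r)$, so that $\eta^2r=xN$.

*Upper bound.* Let $\theta=C'\rho\sqrt{\log(e/\rho)}$, with $C'$ large. Since $\mathcal R_n\le1$, we may assume $\theta\le1/2$. Then

$$
\theta\ge C'\ell\rho\ge C'\ell\eta,\qquad n/r\ge(\delta\rho)^{-2}\ge C'^2(\delta\theta)^{-2}.
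$$

Since $\theta\ge x$, we also have $x\log(1/(\delta\theta))\le\rho$, and hence

$$
\frac{\ell\eta^2r}\theta\log\frac1{\delta\theta}\le\frac{\ell N\rho}{\theta}\le\frac N{C'} .
$$

For large $C'$, the hypotheses of Theorem 2(ii) therefore hold.

*Lower bound.* Let $\theta$ be attainable. Since $\rho\le1$, we may assume that $\theta$ is below a small constant. Theorem 1 gives $\theta\ge c(\eta+\delta^{-1}\sqrt{r/n})$, which settles the case $\eta=0$.

For $\eta>0$, the assumption $\delta\ge\eta^2$ gives $\eta^2\le\sqrt\delta\,\eta\le C\sqrt\delta\,\theta$. Thus $\delta\theta+\eta^2\le\sqrt{\delta\theta}$. Taking logarithms in Theorem 1 shows that $u=\theta/x$ satisfies $u\ge c\log(1/(\delta\theta))\ge c$. Consequently,

$$
\log\Big(e+\frac1{\delta x}\Big)\le\log(e+u)+\log\frac1{\delta\theta}\le Cu .
$$

Multiplying by $x$ gives $\theta\ge c\,x\log(e+1/(\delta x))$. Hence $\theta\ge c\rho$. ∎
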